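# MinEdit: optimal local image editing with polylogarithmically many diffusion model calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretrained diffusion models can edit images without further training. DiffEdit locates the region to be changed by contrasting two noise estimates, and its authors describe the ideal edit as an optimal transport between two image distributions. We prove that, for local edits, this ideal can be reached by iterating the contrast.

Consider any two distributions on $[0,1]^d$ that can be coupled by changing at most $k$ pixels on average. Our algorithm, MinEdit, receives one source image and queries the two denoisers. Up to a prescribed noise floor $\sigma$, its output is within total variation $\varepsilon$ of the target, and the expected number of changed pixels is at most the optimum plus $\varepsilon$. It makes $(\log d)^{\mathrm{poly}(k,1/\varepsilon,1/\sigma)}$ model calls, whereas generating an image takes $\widetilde\Omega(\sqrt d)$ calls in the worst case. No smoothness, log-concavity or independence is assumed. We also prove that an exponential dependence on $k$ is unavoidable.

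## 1 Introduction

Semantic image editing asks for a new image that satisfies a text query and differs from the input as little as possible. Often the necessary change is local: turning a horse into a zebra should leave the field untouched. The query does not say which pixels are involved, and the answer varies from image to image.

DiffEdit (Couairon et al., 2022) infers these pixels from the model. It noises the input several times, compares the noise estimates under two prompts, and thresholds the averaged difference to obtain a mask. Its theoretical analysis concerns the unmasked encode-decode map, under a Lipschitz assumption. Its final appendix formulates editing as optimal transport, observes that encode-decode does not solve that problem, and leaves the size of the defect open.

Two questions lie behind that discussion. Can a pretrained model perform the optimal edit at a cost that scales well with the image size? Does contrasting its predictions reveal the right pixels? There are reasons for doubt. An image has $\binom dk$ candidate masks of size $k$. Optimality is also a global property: whether an input should move to a given output depends on all other inputs that could move there.

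We answer both questions positively for edits of bounded size, between arbitrary distributions. MinEdit starts from the DiffEdit contrast. It finds the best edit inside the current mask, contrasts the *edited* distribution with the target, and enlarges the mask. As long as the edit is suboptimal, a round uncovers a new pixel of an optimal edit with probability bounded away from zero. The number of rounds is therefore independent of $d$, and the whole procedure can be simulated around a single input image.

The contribution is theoretical. The exponents we obtain are far too large for practical use.

## 2 Related work

**Editing and optimal transport.** Khrulkov et al. (2022) suggested that the DDIM encoder is an optimal transport map. This is false in general (Tanana, 2021; Lavenant and Santambrogio, 2022). Meng et al. (2022) and Couairon et al. (2022) bound the edit distance in terms of properties of the network, without comparing it with the optimum. Chewi et al. (2026) prove near-Lipschitz Wasserstein stability of the flow map, which controls the encode-decode distance when one distribution is sufficiently regular. Hu et al. (2026) bound the leakage outside a given mask. We know of no earlier guarantee that an inferred mask supports an optimal edit.

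**Query complexity.** Xun and Price (2026) show that sampling a distribution on a cube with a constant noise floor takes $\widetilde\Omega(\sqrt d)$ score queries, for any inverse-polynomial mean-square accuracy. Posterior sampling from a diffusion model is intractable in general (Gupta et al., 2024). The closest work to ours is Beigi et al. (2025), who study the transport of a single sample in time polynomial in the dimension. Their main theorem requires one of the distributions to be a product, and attains the Knothe–Rosenblatt cost. We allow two arbitrary distributions and compete with the optimal cost, at the price of a dependence on the size of the edit.

**Local algorithms.** Simulating a matching algorithm near one vertex is a standard technique (Parnas and Ron, 2007; Nguyen and Onak, 2008). Applied directly here, it explores neighbourhoods of size $d^{\Omega(k)}$. Our main contribution is a locally computable subgraph whose degree is independent of $d$ and which still contains a nearly optimal transport.

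Several ingredients are borrowed. The inner solver is the unbalanced Sinkhorn iteration, with its contraction property (Chizat et al., 2018). The progress argument is modelled on the linear programming algorithm of Clarkson (1995), in which each successful round adds a constraint of an optimal basis. Keeping only influential coordinates is familiar from junta theorems (Friedgut, 1998). Lemma 2 is a form of reverse hypercontractivity (Borell, 1982), which we prove through the gradient estimate of Hamilton (1993).

## 3 MinEdit framework

We first specify the model and the task. We then describe the algorithm and state its guarantees.

### 3.1 Background: denoisers, editors and costs

Let $\mu$ (the source) and $\nu$ (the target) be probability measures on $[0,1]^d$. The letter $Z$ always denotes a standard Gaussian vector. For $X\sim\mu$ and $t>0$, let $\mu_t$ be the density of $X+\sqrt tZ$, and let
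$$m^\mu_t(z)=\mathbb E[X\mid X+\sqrt tZ=z]$$
be the denoiser. The usual noise estimate is $(z-m_t^\mu(z))/\sqrt t$. Define $\nu_t$ and $m_t^\nu$ likewise, and put $\ell_t=\log(\mu_t/\nu_t)$. Tweedie's formula gives
$$\nabla\log\mu_t(z)=\frac{m_t^\mu(z)-z}{t},\qquad \nabla\ell_t=\frac{m_t^\mu-m_t^\nu}{t}.\tag{1}$$
Thus $\nabla\ell_t$ is the contrast used by DiffEdit, up to a scalar factor.

A *model* is a family of Borel maps $\hat m^\mu_t,\hat m^\nu_t:\mathbb R^d\to[0,1]^d$. A *call* evaluates one of them at one point. The model is *$\zeta$-accurate* if every pixel of every answer is within $\zeta$ of the true denoiser.

An *editor at resolution $\sigma$* receives $X\sim\mu$, draws $Z$ independently of $X$, calls the model, and chooses an edit $\delta$, which may depend on $Z$. Its output is
$$\widetilde Y=X+\sigma Z+\delta,$$
which should have law close to $\nu_{\sigma^2}$. The noise floor plays the role of early stopping in diffusion sampling. It is needed for a total variation guarantee, since an inexact model cannot locate an atom exactly.

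Write $\|\delta\|_0$ for the number of nonzero pixels of $\delta$. The smallest expected mask size of an exact edit is
$$\mathrm{OPT}(\mu,\nu)=\min\{\mathbb E\|Y-X\|_0:\ X\sim\mu,\ Y\sim\nu\}.$$
The minimum is attained because $\|\cdot\|_0$ is lower semicontinuous. The location and the content of an optimal edit may depend on the entire image.

More generally, a *cost* is a Borel function $c$ on $[-1,1]^d$ that is a nondecreasing function of each $|\delta_i|$ and satisfies $0\le c\le\|\cdot\|_0$. Examples are $\|\delta\|_0$, $\|\delta\|_1$, $\|\delta\|_2$ and $\|\delta\|_2^2$.

### 3.2 Local editing with MinEdit

The algorithm takes a large integer $n$, a resolution with $2/n\le\sigma^2\le1$, a cost $c$ and a weight $\lambda\in[0,1]$. Its parameters, which we have not optimized, are
$$K=n^7,\quad \beta=n^{-6},\quad \theta=n^{-13},\quad T=n^{10},\quad \eta=\tfrac12n^{-11},\quad \tau=n^{-45},\quad r=n^{46},$$
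$$L=\lceil e^{5n}\rceil,\qquad N=\lceil e^{n^{21}}\rceil,\qquad R=\lceil e^n\log(2d)\rceil .$$
The noise levels are $t_j=\sigma^2-2j\eta$ for $0\le j\le T$. They lie in $[1/n,1]$, and $t_T=\sigma^2-1/n$.

Each round $j<T$ has its own independent standard Gaussian *seeds* $W_1,\dots,W_R,V_1,\dots,V_N$. They are drawn once and reused at every point. We define masks $M_j(z)\subseteq\{1,\dots,d\}$ for all $z\in\mathbb R^d$, starting from $M_0(z)=\emptyset$. All functions below are evaluated recursively, and only where needed. In round $j$, write $t=t_j$.

**Step 1: Editing inside the mask.** Let $S(z)$ be the set of $\delta\in(n^{-73}\mathbb Z\cap[-1,1])^d$ with $\|\delta\|_0\le K$ such that every $i\in\operatorname{supp}\delta$ satisfies
$$i\in M_j(z)\cap M_j(z+\delta),\qquad |z_i|\le n,\qquad |z_i+\delta_i|\le n .$$
Note that $0\in S(z)$, and that $\delta\in S(z)$ if and only if $-\delta\in S(z+\delta)$.

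For $\delta\in S(z)$, integrate (1) along the segment from $z$ to $z+\delta$, using the model and a left Riemann sum with $n^{23}$ equally spaced nodes. This gives estimates
$$a(z,\delta)\approx\log\mu_t(z+\delta)-\log\mu_t(z),\qquad b(z,\delta)\approx\ell_t(z+\delta)-\ell_t(z).$$
For a bounded function $g$, define a distribution on $S(z)$ and an operator $\Gamma$ by
$$\pi_g(\delta\mid z)\propto\exp\Big(-\frac{\lambda c(\delta)+b(z,\delta)+g(z+\delta)}{\tau}\Big),$$
$$\Gamma g(y)=\log\sum_{\delta\in S(y)}e^{a(y,\delta)}\,\pi_g(-\delta\mid y+\delta).$$
Let $\Phi g=(g+\tau\Gamma g)/(1+\tau)$. Set $g_j=\Phi^r(0)$ and $\pi_j=\pi_{g_j}$. The function $g_j$ approximates the log-ratio of the edited density to the source density.

**Step 2: Contrasting with the target.** With $u_l=u+\sqrt\eta\,W_l$, put
$$\hat F_j(u)=\frac1R\sum_{l=1}^R\Big[\frac{\hat m^\mu_t(u_l)-\hat m^\nu_t(u_l)}{t}+\frac{g_j(u_l)}{\sqrt\eta}\,W_l\Big].$$
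Let $H_j(u)=\{i:|\hat F_j(u)_i|\ge3\theta/8\}$, replaced by $\emptyset$ if it has more than $L$ elements.

Since $g_0=0$, the set $H_0$ is a thresholded, noise-averaged contrast, as in DiffEdit. In later rounds the second term accounts for the editing already achieved.

**Step 3: Enlarging the mask.** Set
$$M_{j+1}(z)=\bigcup_{l=1}^N\Big[M_j\big(z+\sqrt{2\eta}\,V_l\big)\cup H_j\big(z+\sqrt\eta\,V_l\big)\Big].$$

**Output.** Draw $J$ uniformly from $\{0,\dots,T-1\}$ and independent standard Gaussians $Z',Z''$. Set $z=X+\sqrt{t_J}\,Z'$, draw $\delta\sim\pi_J(\cdot\mid z)$, and return
$$\widetilde Y=z+\delta+\sqrt{\sigma^2-t_J}\,Z''.$$
This is an editor at resolution $\sigma$, and it always satisfies $\|\delta\|_0\le K$.

### 3.3 Theoretical analysis

**Theorem 1.** *There is an absolute constant $n_0$ such that the following holds for all $n\ge n_0$, all $d$, all $\mu,\nu$ on $[0,1]^d$ and every $n^{-15}$-accurate model. MinEdit makes at most*
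$$Q=(2+\log d)^{n^{100}}$$
*model calls, and $O(dQ)$ operations on real numbers and evaluations of $c$.*

*(a) **Minimal masks.** Take $c=\|\cdot\|_0$ and $\lambda=n^{-4}$. If $\mathrm{OPT}(\mu,\nu)\le n$, then*
$$\mathbb E\|\delta\|_0\le \mathrm{OPT}(\mu,\nu)+\frac1n,\qquad \mathrm{TV}\big(\mathrm{law}(\widetilde Y),\nu_{\sigma^2}\big)\le\frac1n .$$

*(b) **Other costs.** Take any cost and $\lambda=n^{-4}$. If $(X,Y)$ is a coupling of $\mu$ and $\nu$ with $\|Y-X\|_0\le n$ almost surely, then $\mathbb Ec(\delta)\le\mathbb Ec(Y-X)+1/n$, and the same total variation bound holds.*

*(c) **The trade-off curve.** Take any cost and any $\lambda\in[0,1]$. Let $\delta^*\in[-1,1]^d$ be a random edit of $X$ with $\|\delta^*\|_0\le n$ almost surely. Let $\nu^*$ be the law of $X+\delta^*$, and suppose that $\kappa^*=\mathrm{KL}(\nu^*_{t_T}\|\nu_{t_T})\le n$. Then there is an event $E$ of probability at least $1-1/n$ such that*
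$$\lambda\,\mathbb Ec(\delta)+\mathrm{KL}\big(\mathrm{law}(\widetilde Y\mid E)\,\|\,\nu_{\sigma^2}\big)\le\lambda\,\mathbb Ec(\delta^*)+\kappa^*+\frac1n .$$

*Parts (a) and (b) also hold if $\hat m_t^\mu$ and $\hat m_t^\nu$ merely have mean squared error at most $(2d)^{-n^{150}}$ under $\mu_t$ and $\nu_t$, respectively.*

The proof is in Appendices A.1–A.4. Taking $n=\lceil\max(n_0,k,1/\varepsilon,2/\sigma^2)\rceil$ gives the statement in the abstract.

Part (b) includes the Euclidean objective of Couairon et al. (2022), with the optimum taken over local edits. Part (c) does not require an exact local edit to exist, and covers the trade-off between closeness to the input and agreement with the query.

The noise floor leaves little trace on the clean edit $X+\delta$. In (a) and (b), we can couple the output with $Y\sim\nu$ and a standard Gaussian $Z^\dagger$ so that $X+\delta-Y=\sigma(Z^\dagger-Z)$ with probability at least $1-1/n$.

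For fixed $n$, the theorem separates editing from generation in two ways.

- **Number of calls.** With inverse-polynomial mean-square accuracy, editing takes $\mathrm{polylog}(d)$ calls. Generation takes $\widetilde\Omega(\sqrt d)$ (Xun and Price, 2026).
- **Accuracy.** Editing tolerates a constant error in every pixel, and generation does not. The denoiser of the uniform law on $\{0,1\}^d$ is $\zeta$-accurate for the product law with log-odds $4\zeta$, but the total variation between their noisy versions tends to $1$.

The bound $Q$ is at most $2^{\mathrm{poly}(n)}d^{o(1)}$. An exponential factor is necessary, even with a much more accurate model and permission to change a constant fraction of the image.

**Theorem 2.** *There is an absolute constant $\gamma>0$ such that the following holds for all large $k$, all $10^5k\le d\le e^{\gamma k}$ and all $0<\sigma\le1/20$. Suppose an editor achieves*
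$$\mathbb E\|\delta\|_0\le d/40000,\qquad \mathrm{TV}\big(\mathrm{law}(\widetilde Y),\nu_{\sigma^2}\big)\le1/4$$
*for every pair $\mu,\nu$ admitting a coupling with $\|Y-X\|_0\le k$ almost surely, and for every $e^{-\gamma k}$-accurate model. Then it makes more than $e^{\gamma k}$ calls in the worst case.*

The proof is in Appendix A.5.

## 4 Conclusion

Iterated contrast finds masks that support an optimal local edit between arbitrary image distributions. The number of model calls is governed by the size of the edit, and only polylogarithmically by the size of the image.

The result has three limitations. It allows a noise floor and a small distributional error. It replaces masked DDIM decoding by a different solver, so it gives no guarantee for that decoder. Finally, it leaves a gap between $2^{\Omega(k)}$ and $2^{\mathrm{poly}(k)}$, and does not decide whether the dependence on $d$ can be removed entirely.

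## References

- S. Beigi, O. Etesami, M. Mahmoody, A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. arXiv:2509.21502, 2025.
- C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.
- S. Chewi, K. Eichinger, A.-A. Pooladian. Near-Lipschitz stability of the Kim–Milman flow map. arXiv:2606.23383, 2026.
- L. Chizat, G. Peyré, B. Schmitzer, F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. *Math. Comp.*, 2018.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
- G. Couairon, J. Verbeek, H. Schwenk, M. Cord. DiffEdit: Diffusion-based semantic image editing with mask guidance. arXiv:2210.11427, 2022.
- E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.
- S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.
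- R. Hamilton. A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.*, 1993.
- Y. Hu, L. Yi, E. Davis, F. Carter. Editing on the generative manifold. arXiv:2603.29736, 2026.
- V. Khrulkov, G. Ryzhakov, A. Chertkov, I. Oseledets. Understanding DDPM latent codes through optimal transport. arXiv:2202.07477, 2022.
- H. Lavenant, F. Santambrogio. The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.*, 2022.
- C. Meng et al. SDEdit: Guided image synthesis and editing with stochastic differential equations. *ICLR*, 2022.
- H. Nguyen, K. Onak. Constant-time approximation algorithms via local improvements. *FOCS*, 2008.
- M. Parnas, D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoret. Comput. Sci.*, 2007.
- A. Tanana. Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map. *Commun. Contemp. Math.*, 2021.
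- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A Theoretical results

Numerical inequalities involving $n$ are asserted for $n\ge n_0$, where $n_0$ is absolute. We write $P_sf(x)=\mathbb Ef(x+\sqrt sZ)$ and $\xi=e^{-n^9}$.

We use two standard facts. Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
$$\mathbb P(x+v+\sqrt sZ\in B)^2\le e^{\|v\|_2^2/s}\;\mathbb P(x+\sqrt sZ\in B).\tag{2}$$
The Donsker–Varadhan inequality states that, for probability measures $\alpha,\alpha'$,
$$\int f\,d\alpha\le\mathrm{KL}(\alpha\|\alpha')+\log\int e^f\,d\alpha'.\tag{3}$$

Step 3 gives $|M_j(z)|\le(2N)^jL\le e^{2n^{31}}$. The number of grid vectors supported on at most $K$ pixels of $M_j(z)$ is therefore at most
$$\big(1+2n^{73}e^{2n^{31}}\big)^K\le\Delta:=e^{n^{39}}.$$
In particular $|S(z)|\le\Delta$, and $\tau\log\Delta=\beta$.

Finally, (1) shows that for $t\ge1/n$,
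$$|\ell_t(z)-\ell_t(z')|\le n\|z-z'\|_1.\tag{4}$$

### A.1 Editing inside the mask

Fix the seeds and a round $j$, and let $t=t_j$. Put $\phi_j=g_j+\ell_t$. Let $\rho_j$ be the density of $z+\delta$ when $z\sim\mu_t$ and $\delta\sim\pi_j(\cdot\mid z)$.

**Lemma 1.** *We have $\|g_j\|_\infty\le n^{54}$ and $\|\phi_j-\log(\rho_j/\nu_t)\|_\infty\le2\beta$. For every $z$ and every $\delta'\in S(z)$,*
$$\mathbb E_{\delta\sim\pi_j(\cdot\mid z)}\big[\lambda c(\delta)+\phi_j(z+\delta)\big]\le\lambda c(\delta')+\phi_j(z+\delta')+3\beta.\tag{5}$$

*Proof.* We first bound the errors in $a$ and $b$. The second derivative of $s\mapsto\log\mu_t(z+s\delta)$ is
$$t^{-2}\operatorname{Var}\big(\langle\delta,X\rangle\mid X+\sqrt tZ=z+s\delta\big)-\|\delta\|_2^2/t,$$
whose absolute value is at most $K^2n^2=n^{16}$. The Riemann sum thus contributes an error of at most $n^{-7}$. The model contributes at most $Kn\cdot n^{-15}=n^{-7}$. The same holds for $\nu_t$, so $a$ and $b$ both have error at most $\beta$. Also $|a|\le2n^9$ and $|b|\le n^8$, and both vanish at $\delta=0$.

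Let $\mathcal Z_g(z)$ be the normalizing constant of $\pi_g(\cdot\mid z)$. Every term of the sum defining $\Gamma g(y)$ contains the factor $e^{-g(y)/\tau}$. Hence
$$g(y)+\tau\Gamma g(y)=\tau\log\sum_{\delta\in S(y)}\frac{w(y,\delta)}{\mathcal Z_g(y+\delta)},$$
with positive weights $w$ that do not depend on $g$. Changing $g$ by at most $s$ changes each $\mathcal Z_g$ by a factor between $e^{-s/\tau}$ and $e^{s/\tau}$. So $\Phi$ contracts the supremum norm by the factor $1/(1+\tau)$.

We have $\Gamma0\le\log\Delta+2n^9$. Keeping only the term $\delta=0$ gives $\Gamma0\ge-\log\Delta-n^8/\tau$. Thus $\|\Gamma0\|_\infty\le n^{54}$. Since $\Phi g-g=\frac{\tau}{1+\tau}(\Gamma g-g)$, the contraction yields
$$\|g_j\|_\infty\le n^{54},\qquad\|\Gamma g_j-g_j\|_\infty\le(1+\tau)^{-r}n^{54}\le\beta .$$

By the symmetry of $S$,
$$\rho_j(y)=\sum_{\delta\in S(y)}\mu_t(y+\delta)\,\pi_j(-\delta\mid y+\delta).$$
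Therefore $|\Gamma g_j-\log(\rho_j/\mu_t)|\le\beta$, which gives the second claim.

For a Gibbs distribution at temperature $\tau$ on at most $\Delta$ points, the mean energy exceeds the minimum by at most $\tau\log\Delta=\beta$. The energy defining $\pi_j$ is within $\beta$ of $\lambda c(\delta)+\phi_j(z+\delta)-\ell_t(z)$. This proves (5). ∎

For $s\ge\eta$, differentiating the Gaussian kernel gives
$$\nabla P_s\phi_j(u)=P_s\nabla\ell_t(u)+s^{-1/2}\,\mathbb E\big[g_j(u+\sqrt sZ)Z\big],\qquad\|\nabla P_s\phi_j(u)\|_\infty\le n^{60}.\tag{6}$$

### A.2 Growth of the mask

Say that a pixel $i$ is *secured* for the clean image $x$ at round $j$ if, with the seeds fixed,
$$\mathbb P_Z\big(i\notin M_j(x+\sqrt{t_j}\,Z)\big)\le\xi .$$
Let $A_j(x)$ be the set of secured pixels. It depends on $x$ and on the seeds of rounds before $j$. It does not depend on the noise added to $x$, which will let us average over that noise with the edit held fixed.

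The next lemma shows that Step 3 turns a rare detection into an almost certain one.

**Lemma 2.** *Let $0<s\le1$ and $\eta'\in\{\eta,2\eta\}$. Suppose $\mathbb P(x+\sqrt{s+\eta'}\,Z\in B)\ge\xi$. Then, with probability at least $1-\xi$ over $V_1,\dots,V_N$,*
$$\mathbb P_Z\big(x+\sqrt sZ+\sqrt{\eta'}\,V_l\notin B\ \text{ for all }l\big)\le\xi .$$

*Proof.* Let $w=P_{\eta'}1_B$. We may assume $0<w<1$, since otherwise $B$ has full measure.

The vector $y=\sqrt{\eta'}\,\nabla\log w(u)$ is the mean of $Z$ conditioned on an event of probability $w(u)$. Jensen's inequality gives
$$e^{\|y\|_2^2}\le\frac{\mathbb Ee^{\langle y,Z\rangle}}{w(u)}=\frac{e^{\|y\|_2^2/2}}{w(u)},$$
so $\|y\|_2^2\le2\log(1/w(u))$. Hence $\sqrt{\log(1/w)}$ is $(2\eta')^{-1/2}$-Lipschitz, and
$$\Psi(Z)=\sqrt{\log\big(1/w(x+\sqrt sZ)\big)}$$
is $n^{11/2}$-Lipschitz.

By Gaussian concentration, each of the events $\pm(\Psi-\mathbb E\Psi)>3n^{10}$ has probability at most $\xi^{9/2}$. Since $\mathbb Ew(x+\sqrt sZ)\ge\xi$, we have $w(x+\sqrt sZ)\ge\xi/2$ with probability at least $\xi/2$. On that event $\Psi\le n^{10}$. It follows that $\mathbb E\Psi\le4n^{10}$, and that $\Psi\le7n^{10}$ except with probability $\xi^{9/2}$.

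Jointly over $Z$ and the $V_l$, all $N$ points therefore miss $B$ with probability at most
$$\xi^{9/2}+\exp\big(-Ne^{-49n^{20}}\big)\le\xi^2 .$$
Markov's inequality completes the proof. ∎

Call $x$ *regular* at round $j$ if $P_{t_j}|\ell_{t_j}|(x)\le e^n$.

**Lemma 3.** *Fix $j<T$, an image $x$, a pixel $i$, and the seeds of rounds before $j$. The following probabilities are over the seeds of round $j$.*

*(i) If $i\in A_j(x)$, then $i\in A_{j+1}(x)$ with probability at least $1-\xi$.*

*(ii) Suppose $x$ is regular at round $j$, and $|\partial_iP_{t_j}\phi_j(x+v)|\ge\theta$ for some $v\in[-1,1]^d$ with $\|v\|_0\le K$. Then $i\in A_{j+1}(x)$ with probability at least $1-2e^{-2n}$.*

*Proof.* For (i), apply Lemma 2 with $s=t_{j+1}$, $\eta'=2\eta$ and $B=\{u:i\in M_j(u)\}$.

For (ii), write $t=t_j$, $\phi=\phi_j$ and $F=\nabla P_\eta\phi$. Let $U=x+v+\sqrt{t-\eta}\,Z$.

*The contrast at $i$ is sometimes large.* We have $\mathbb EF_i(U)=\partial_iP_t\phi(x+v)$. By (6),
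$$\mathbb P\big(|F_i(U)|\ge\theta/2\big)\ge\frac{\theta}{2n^{60}}\ge3e^{-n}.\tag{7}$$

*Few pixels have large contrast.* Call $u$ *crowded* if at least $L$ coordinates of $F(u)$ have absolute value at least $\theta/4$. In that case there is a unit vector $\mathbf e$, with $L$ entries equal to $\pm L^{-1/2}$, such that
$$\tfrac14\theta\sqrt{\eta L}\le\sqrt\eta\,\langle\mathbf e,F(u)\rangle=\mathbb E\big[s\,\phi(u+\sqrt\eta\,W)\big].$$
Here $W$ is standard Gaussian and $s=\langle\mathbf e,W\rangle$.

The part of this expectation with $|s|\le n$ is at most $nP_\eta|\phi|(u)$. On $|s|>n$, pair $W$ with its reflection $W-2s\mathbf e$. By (4) and Lemma 1, this part is at most
$$\mathbb E\big[\big(n^{54}|s|+n\sqrt L\,s^2\big)1_{|s|>n}\big]\le1.$$
So every crowded $u$ satisfies $P_\eta|\phi|(u)\ge2e^{2n}$. On the other hand, regularity and (4) give
$$\mathbb EP_\eta|\phi|(U)=P_t|\phi|(x+v)\le e^n+n^8+n^{54}\le2e^n.$$
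Hence $U$ is crowded with probability at most $e^{-n}$.

*The estimate is accurate.* Fix $u$. By (6), each coordinate of $\hat F_j(u)$ has bias at most $2n^{-14}\le\theta/16$. Each coordinate is an average of $R$ independent variables with sub-Gaussian norm $O(n^{60})$. A union bound gives
$$\mathbb P\big(\|\hat F_j(u)-F(u)\|_\infty>\theta/8\big)\le2d\exp\big(-\Omega(R\theta^2n^{-120})\big)\le e^{-3n}.$$
By Markov's inequality, with probability at least $1-e^{-2n}$ over $W_1,\dots,W_R$, the estimate at $U$ has error greater than $\theta/8$ with probability at most $e^{-n}$. Fix such seeds.

*The pixel is secured.* Suppose the estimate at $U$ is accurate, $U$ is not crowded, and $|F_i(U)|\ge\theta/2$. Then $i\in H_j(U)$. By (7), this happens with probability at least $e^{-n}$. Inequality (2) now gives
$$\mathbb P\big(i\in H_j(x+\sqrt{t-\eta}\,Z)\big)\ge e^{-2n-n^8}\ge\xi .$$
Apply Lemma 2 with $s=t_{j+1}$, $\eta'=\eta$ and $B=\{u:i\in H_j(u)\}$. ∎

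### A.3 Proof of the guarantees in Theorem 1

All three parts follow from one comparison.

**Proposition 1.** *Let $\delta^*\in[-1,1]^d$ be a random edit, with $(X,\delta^*)$ independent of the algorithm's internal randomness. Suppose that $\mathbb E\|\delta^*\|_0\le n$ and $\kappa^*=\mathrm{KL}(\nu^*_{t_T}\|\nu_{t_T})\le n$, where $\nu^*$ is the law of $X+\delta^*$. Let $G=\{\|\delta^*\|_0\le K\}$. There is an event $E\subseteq G$ with $\mathbb P(G\setminus E)\le3n^{-9}$ such that*
$$\lambda\,\mathbb E[c(\delta)1_E]+\mathbb P(E)\,\mathrm{KL}\big(\mathrm{law}(\widetilde Y\mid E)\,\|\,\nu_{\sigma^2}\big)\le\lambda\,\mathbb E[c(\delta^*)1_E]+\kappa^*+n^{-11/2}.\tag{8}$$

*Proof.* Let $\delta^{(j)}$ equal $\delta^*$ on $A_j(X)$ and zero elsewhere. Define
$$D_j=P_{t_j}\phi_j(X+\delta^{(j)})-P_{t_j}\phi_j(X+\delta^*).$$
This is the loss caused by omitting the unsecured pixels of $\delta^*$. Split the event $G\cap\{X\text{ is regular at round }j\}$ into $E_j$, where $D_j\le\beta$, and $E_j'$, where $D_j>\beta$. We take $E=E_J$.

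*Irregular images are rare.* Let $t=t_j$. By data processing, $\mathrm{KL}(\nu_t^*\|\nu_t)\le\kappa^*$. We have
$$\int(\ell_t)_-\,d\mu_t\le\int e^{-\ell_t}\,d\mu_t=1 .$$
Since $\int e^{(\ell_t)_+}d\nu_t\le2$, inequality (3) gives $\int(\ell_t)_+\,d\nu^*_t\le n+\log2$. On $G$, a shift by $\delta^*$ changes $\ell_t$ by at most $n^8$. Hence
$$\mathbb E\big[1_G\,P_t|\ell_t|(X)\big]\le2n^8 .$$
The probability that $G$ holds and $X$ is irregular is thus at most $2n^8e^{-n}\le n^{-9}$.

*A large loss secures a new pixel.* The vector $\delta^*-\delta^{(j)}$ is supported on $\operatorname{supp}\delta^*\setminus A_j(X)$, and on $G$ its $\ell_1$ norm is at most $K$. On $E_j'$, the mean value theorem gives a pixel $i$ in that set and a point $v$ between $\delta^{(j)}$ and $\delta^*$ with
$$|\partial_iP_{t_j}\phi_j(X+v)|\ge\beta/K=\theta .$$
The event $E_j'$ is determined by $(X,\delta^*)$ and the seeds of earlier rounds, so Lemma 3 applies conditionally on these. For $C_j=1_G\,|\operatorname{supp}\delta^*\cap A_j(X)|$, it gives
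$$\mathbb EC_{j+1}\ge\mathbb EC_j+\mathbb P(E_j')-K\xi-2e^{-2n}.$$
Since $C_0\ge0$ and $\mathbb EC_T\le n$, summing yields $\sum_{j<T}\mathbb P(E_j')\le2n$. Using also $\mathbb P(G^c)\le n/K=\beta$, we obtain
$$\mathbb P(G\setminus E)\le\frac{2n}{T}+n^{-9}=3n^{-9},\qquad\mathbb P(E^c)\le2\beta .$$

*On $E$, the algorithm competes with $\delta^*$.* Condition on $\omega$, which consists of $J$ and all seeds. Write $t,\phi,\rho$ for $t_J,\phi_J,\rho_J$. The event $E$ now depends only on $(X,\delta^*)$. Fix a value of this pair in $E$.

Let $\bar\delta$ be $\delta^{(J)}$ rounded toward zero to the grid $n^{-73}\mathbb Z$. Then $c(\bar\delta)\le c(\delta^*)$. By (6) and $D_J\le\beta$,
$$P_t\phi(X+\bar\delta)\le P_t\phi(X+\delta^{(J)})+Kn^{-73}n^{60}\le P_t\phi(X+\delta^*)+2\beta .$$

Every pixel of $\bar\delta$ is secured. For $z=X+\sqrt tZ'$, inequality (2) and a union bound give
$$\mathbb P_{Z'}\big(\bar\delta\notin S(z)\big)\le K\Big(\xi+\sqrt{e^{n^8}\xi}+\mathbb P(|Z'_1|>n-2)\Big)\le e^{-n}.$$
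Apply (5) with $\delta'=\bar\delta$ when $\bar\delta\in S(z)$, and with $\delta'=0$ otherwise. In the second case use $\phi(z)\le\phi(z+\bar\delta)+3n^{54}$. Since $3n^{54}e^{-n}\le\beta$, averaging over $Z'$ gives
$$\mathbb E\big[\lambda c(\delta)+\phi(z+\delta)\mid X,\delta^*,\omega\big]\le\lambda c(\delta^*)+P_t\phi(X+\delta^*)+6\beta .\tag{9}$$
By Lemma 1, (9) also holds with $f=\log(\rho/\nu_t)$ in place of $\phi$ and $10\beta$ in place of $6\beta$. All these expectations are finite by (4).

*Passing to relative entropy.* Let $p=\mathbb P(E\mid\omega)$, and suppose $p>0$. Conditionally on $E$ and $\omega$, let $\rho^E$ be the law of $z+\delta$, and let $\nu^E$ be the law of $z+\delta^*$.

Since $\rho\ge p\rho^E$,
$$\int f\,d\rho^E\ge\mathrm{KL}(\rho^E\|\nu_t)+\log p .$$
Since $\int e^f\,d\nu_t=1$, inequality (3) gives $\int f\,d\nu^E\le\mathrm{KL}(\nu^E\|\nu_t)$.

The law $\nu^*_t$ is a mixture of $\nu^E$ and another law, with weights $p$ and $1-p$. Bounding its density below by each weighted component gives
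$$\kappa^*\ge\mathrm{KL}(\nu_t^*\|\nu_t)\ge p\,\mathrm{KL}(\nu^E\|\nu_t)-h(p),$$
where $h$ is the binary entropy.

Integrating (9) over $E$ therefore yields
$$\lambda\,\mathbb E[c(\delta)1_E\mid\omega]+p\,\mathrm{KL}(\rho^E\|\nu_t)\le\lambda\,\mathbb E[c(\delta^*)1_E\mid\omega]+\kappa^*+10\beta+2h(p).$$
This is trivial when $p=0$.

Adding the last Gaussian noise turns $\nu_t$ into $\nu_{\sigma^2}$ and cannot increase relative entropy. Now average over $\omega$, using the convexity of relative entropy and the concavity of $h$. Since $10\beta+2h(2\beta)\le n^{-11/2}$, we obtain (8). ∎

**Parts (a) and (b).** Take $\delta^*=Y-X$, using an optimal coupling in (a). Then $\kappa^*=0$. With $\lambda=n^{-4}$, the right side of (8) is at most $2n^{-3}$. Pinsker's inequality gives
$$\mathrm{TV}\big(\mathrm{law}(\widetilde Y),\nu_{\sigma^2}\big)\le2\beta+2n^{-3/2}\le\frac1{2n}.$$

Next, drop the entropy term in (8) and divide by $\lambda$. Using $c(\delta)\le K$ on $G\setminus E$, we get
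$$\mathbb E[c(\delta)1_G]\le\mathbb E[c(\delta^*)1_G]+n^{-3/2}+3n^{-2}\le\mathbb E[c(\delta^*)1_G]+\frac1{2n}.$$
In (b), the event $G$ has probability one. In (a), we have $\|\delta\|_0\le K<\|\delta^*\|_0$ on $G^c$. This proves both parts.

**Part (c).** Here $\mathbb P(E^c)\le3n^{-9}$, and the right side of (8) is at most $2n+1$. Removing the indicator from the left side adds at most $3n^{-2}$. Removing the factor $\mathbb P(E)$ adds $O(n^{-8})$. The total error is below $1/n$. ∎

### A.4 Number of calls and mean-square errors

**Number of calls.** Count a model call, an evaluation of $c$, or $O(d)$ real operations as one unit. Let $q_j\ge1$ bound the cost of evaluating $M_j$ at one point, with $q_0=1$.

Listing $S(z)$ requires $M_j$ at no more than $\Delta$ points. Evaluating $\Phi g$ at one point requires $S$ at no more than $\Delta$ points, $g$ at no more than $\Delta^2$ points, and at most $2\Delta^2$ Riemann sums. Unrolling the $r$ iterations, either $g_j(z)$ or $\pi_j(\cdot\mid z)$ costs at most $\Delta^{2r+5}q_j$. We may therefore take
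$$q_{j+1}=3NR\,\Delta^{2r+5}q_j\le e^{n^{86}}\log(2d)\,q_j .$$
The total cost is at most $\big(e^{n^{86}}\log(2d)\big)^{T+1}\le Q$.

**Mean-square errors.** Suppose the model only has mean squared error at most $(2d)^{-n^{150}}$. Call a query *bad* if some pixel of its answer has error greater than $n^{-15}$. For each denoiser and noise level, the bad set has measure at most $n^{30}(2d)^{-n^{150}}$ under the corresponding noisy law.

Repair the model by substituting the true denoiser at bad queries. The repaired model is $n^{-15}$-accurate. With the same randomness, the actual and repaired runs agree unless the repaired run makes a bad query.

Condition on $J$. Every query at level $t_j$ has the form $X+\sqrt{t_j}\,Z^\circ+v$, where:

- $\sqrt{t_j}\,Z^\circ$ is the sum of $\sqrt{t_J}\,Z'$ and at most two scaled seeds from each of the rounds $j,\dots,J-1$. There are at most $T(2NR)^T\le Q$ choices. For each fixed choice, $Z^\circ$ is standard Gaussian and independent of $(X,Y)$.
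- $v$ is a sum of at most $T(2r+5)$ grid edits, one of them possibly scaled by a Riemann node. Thus $v\in n^{-96}\mathbb Z^d$ and $\|v\|_0,\|v\|_1\le n^{64}$. There are at most $(2d)^{n^{65}}$ such vectors.

On $G$, the same point equals $Y+\sqrt{t_j}\,Z^\circ+(v-\delta^*)$, with $\|v-\delta^*\|_2\le2n^{64}$. Apply (2) conditionally on $(X,Y)$, then Jensen's inequality and a union bound. The probability that $G$ holds and a bad query occurs is at most
$$2Q\,(2d)^{n^{65}}\Big(e^{n^{130}}\,n^{30}\,(2d)^{-n^{150}}\Big)^{1/2}\le e^{-n}.$$

The total variation error therefore increases by at most $\beta+e^{-n}$. The expected cost on $G$ increases by at most $Ke^{-n}$, and the bound on $G^c$ is unchanged. Both increases are below $1/(2n)$, so (a) and (b) still hold. This completes the proof of Theorem 1. ∎

### A.5 Proof of Theorem 2

**The instance.** Split the pixels into $d'=d-k$ background pixels and $k$ foreground pixels. By the Gilbert–Varshamov bound, there is a code $\mathcal C\subseteq\{1/3,2/3\}^{d'}$ with $|\mathcal C|\ge2^{0.8d'}$ and pairwise Hamming distances at least $0.03d'$.

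Let $\mathsf U$ be the uniform law on $[0,1]^k$. Draw independent points $y_w\sim\mathsf U$ for $w\in\mathcal C$, and set
$$\mu=\tfrac13\,\mathrm{Unif}(\{0,1\}^{d'})\otimes\mathsf U+\tfrac23\,\mathrm{Unif}(\mathcal C)\otimes\mathsf U,$$
$$\nu=\tfrac13\,\mathrm{Unif}(\{0,1\}^{d'})\otimes\mathsf U+\tfrac13\,\mathrm{Unif}(\mathcal C)\otimes\mathsf U+\tfrac13\,\mathrm{Unif}\{(w,y_w):w\in\mathcal C\}.$$
The background marginals agree, so there is a coupling that changes only the foreground.

**Each atom is hidden from any fixed query.** Fix $w\in\mathcal C$ and a query $(z,t)$. Let $\varpi$ be the posterior weight of the atom $(w,y_w)$ under $\nu$. We claim that, for an absolute $\gamma>0$,
$$\mathbb E_{y_w}\varpi\le e^{-4\gamma k}.\tag{10}$$
For a foreground pixel $i$, let $\Lambda_i$ be the probability density on $[0,1]$ proportional to $e^{-(z_i-y)^2/2t}$.

Suppose first that $t\le1$. Comparing the atom with the second component of $\nu$ gives $\varpi\le\prod_i\Lambda_i(y_{w,i})$. For $y\in[0,1/3]$,
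$$2\log\Lambda_i(y+\tfrac13)-\log\Lambda_i(y)-\log\Lambda_i(y+\tfrac23)=\frac1{9t}\ge\frac19 .$$
So $|\log\Lambda_i|\ge1/36$ on a set of measure at least $1/3$. It follows that
$$\int\sqrt{\Lambda_i}=1-\tfrac12\int\big(\sqrt{\Lambda_i}-1\big)^2$$
is bounded by an absolute constant less than $1$. Since $\varpi\le\sqrt\varpi$, this gives (10).

Suppose now that $t>1$. For $w_i\in\{1/3,2/3\}$, convexity of the exponential gives
$$e^{-(z_i-w_i)^2/2t}\le e^{1/9}\Big[(1-w_i)e^{-z_i^2/2t}+w_ie^{-(z_i-1)^2/2t}\Big]\le\frac32\cdot\frac{e^{-z_i^2/2t}+e^{-(z_i-1)^2/2t}}2 .$$
Comparing the atom with the first component gives $\varpi\le2^{-0.8d'}(3/2)^{d'}\prod_i\Lambda_i(y_{w,i})$. The expectation is at most $0.87^{d'}$, which again proves (10).

**The model.** Let $\zeta=e^{-\gamma k}$, and use the exact denoiser for $\mu$. The function $\langle z,x\rangle/t-\|x\|_2^2/2t$ is continuous in $(z,t)$, uniformly over $x\in[0,1]^d$. We can therefore partition the queries into countably many Borel cells on which the denoiser of every law on $[0,1]^d$ varies by at most $\zeta/2$ per pixel.

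Choose a representative in each cell. Throughout the cell, let $\hat m^\nu$ be the true denoiser at the representative plus a uniform vector in $[-\zeta/2,\zeta/2]^d$, clipped to the cube. The uniform vectors are drawn once, independently for each cell. This model is $\zeta$-accurate.

Suppose the editor makes at most $e^{\gamma k}$ calls. Given an input with background $w\in\mathcal C$, consider the reference run in which the atom $(w,y_w)$ is deleted from $\nu$ and the remaining mass is renormalized. That run is independent of $y_w$.

Deleting the atom changes each pixel of the denoiser by at most $\varpi$. It thus changes the law of the answer in a new cell by at most $d\varpi/\zeta$ in total variation. Couple the two runs until their first different answer. By (10), they differ with probability at most
$$e^{\gamma k}\cdot d\,e^{-4\gamma k}/\zeta\le e^{-\gamma k}.$$

**The test.** Let $\mathcal N_w$ be the set of images that satisfy two conditions:

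- the background differs from $w$ by at least $1/6$ in at most $d'/200$ pixels;
- the foreground is within Euclidean distance $\sqrt k/10$ of $y_w$.

Put $\mathcal N=\bigcup_w\mathcal N_w$. Since $\sigma\le1/20$, we have $\mathbb P(|\sigma Z_1|\ge1/6)<0.001$. The law of large numbers gives $\nu_{\sigma^2}(\mathcal N)\ge1/3-o(1)$ as $k\to\infty$.

With probability at least $0.99-o(1)$, the editor has $\|\delta\|_0\le d'/200$, and $|\sigma Z_i|\ge1/6$ in at most $d'/200$ background pixels. On this event, $\widetilde Y\in\mathcal N_w$ forces $X_i=w_i$ in all but $3d'/200$ background pixels. By the distance of the code, the background of $X$ is then $w$ itself.

For such an input, the output of the reference run is independent of $y_w$. It lies in $\mathcal N_w$ with probability at most the volume of a $k$-dimensional ball of radius $\sqrt k/10$, which is at most $(2\pi e/100)^{k/2}=o(1)$.

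Averaged over the random instance and model, we obtain $\mathbb P(\widetilde Y\in\mathcal N)\le0.01+o(1)$. A total variation error of at most $1/4$ would require $\mathbb P(\widetilde Y\in\mathcal N)\ge1/12-o(1)$ for every instance. This is a contradiction for large $k$. ∎
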